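# Tracy–Widom statistics of population spikes in finite networks with slow synaptic depression

Claude

*Autonomous unpublished manuscript*

## Abstract

A burst of population activity can be triggered by finite-size noise or by recovery from synaptic fatigue. We ask which law the interburst intervals obey when both act together. We consider one excitatory population of $N$ linear-nonlinear Poisson neurons with depressing synapses and a convex, asymptotically linear transfer function, and we assume that recovery eventually destabilizes the resting state. The ratio $\varepsilon$ of the membrane to the depression time constant tends to zero, and $N\ge\varepsilon^{-1-\delta}$ for some $\delta>0$. We prove that, up to an explicit error, burst sizes are affine functions of independent Tracy–Widom variables, and intervals are a two-term moving average of the same variables. The Dyson index $\beta$ of the Tracy–Widom law is an explicit multiple of $N\varepsilon^2$, and it involves the second moment of the synaptic resources. When $\beta$ stays bounded, the error is negligible compared with the fluctuations. The index then determines the shape of the fluctuations and the fraction of bursts that start while the resting state is still stable. In the stationary limit, successive intervals are positively correlated, with a coefficient that does not depend on network size.

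## Author summary

Neural circuits often fire in brief collective bursts separated by long pauses. During a pause, synapses recover and the circuit becomes easier to ignite, until the random spikes of its own neurons set it off. We calculate the timing of this ignition in a standard spiking model, for a single population whose synapses recover slowly and far enough to cause bursts by themselves. The answer is the distribution that describes the largest eigenvalue of a large random matrix. Its one shape parameter is proportional to the number of neurons, and it measures whether bursts are caused mainly by chance or mainly by recovery.

## Introduction

Pietras, Schmutz and Schwalger [1] used networks of Poisson neurons with Tsodyks–Markram depression [2] to study population spikes, Up and Down states, and hippocampal replay. They distinguish events induced by finite-size fluctuations from events induced by fatigue, and they propose interval distributions and serial correlations as means of telling the two apart. Their mesoscopic theory, which builds on [3], also shows that the strength of the noise depends on the second moment of the synaptic resources. This suggests a question. Is there one interval law that connects the two mechanisms, and which combination of microscopic parameters locates a network between them? We answer it for population spikes in a single population.

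Parts of the picture are known for low-dimensional models. Berglund and Gentz [4] identified the noise level at which slow passage through a fold changes from delayed to premature escape, and proved bounds on both sides of it. Kramers-type formulas for swept barriers go back to Kurkijärvi [5], and Miller and Shaw [6] studied escape statistics for swept normal forms. Premature escape also underlies self-induced stochastic resonance [7]. In neuroscience, correlations between bursts and adjacent pauses have been measured and modeled [8,9], and interburst intervals have been treated as escape times in rate models with added noise [10]. Rigorous mean-field limits for networks with depression, such as [11], send $N\to\infty$ at fixed time constants, which removes the noise responsible for burst timing.

The link to random matrices comes from Ramírez, Rider and Virág [12], who characterized the Tracy–Widom laws by the explosion of a Riccati diffusion. Read backward in time, their diffusion is the noisy normal form of a fold. That characterization is theirs, as the scaling exponents at a fold belong to the literature above. What we add, and have not found elsewhere, is the joint limit law of successive intervals and burst sizes in a microscopic network. It holds uniformly in network size and covers both premature and delayed escape.

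We first state the theorem and its consequences. The Discussion addresses predictions and limitations, and the Methods contain the proofs.

## Results

### Microscopic network and its deterministic skeleton

We measure time in units of the depression time constant $\tau_D$ and put $\varepsilon=\tau/\tau_D$. The single-population model of [1] reads

$$
\varepsilon\,dh=(\mu-h)\,dt+\frac wN\sum_{i=1}^N x_i(t^-)\,dn_i,\qquad dx_i=(1-x_i)\,dt-Ux_i(t^-)\,dn_i. \tag{1}
$$

Here $h$ is the common input potential, $x_i\in[0,1]$ is the resource of neuron $i$, and the spike count $n_i$ has intensity $f(h(t^-))$. In the notation of [1], $U=U_0\in(0,1]$ and $w=JU_0\tau/\tau_D>0$. We keep $\mu,w,U,f$ fixed as $\varepsilon\to0$. As in [1], we write $x=N^{-1}\sum_i x_i$ and $Q=N^{-1}\sum_i x_i^2$.

We assume that $f$ is smooth with $f,f',f''>0$, and that $f(h)-r(h-h_0)\to0$ as $h\to\infty$ for some $r>0$ and $h_0>\mu$. The transfer function $f(h)=ra\ln(1+e^{(h-h_0)/a})$ of [1] qualifies whenever the input $\mu$ is below threshold.

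**The fold.** The drift of $h$ is $F/\varepsilon$, where

$$
F(h,x)=\mu-h+wxf(h)=wf(h)\,[x-X(h)],\qquad X(h)=\frac{h-\mu}{wf(h)} .
$$

By convexity, $X$ increases on $[\mu,h_*]$ to a maximum $x_*$ and then decreases to $x_c=1/(wr)$. For $x<x_*$, the smallest zero $H(x)$ of $F(\cdot,x)$ is a stable resting potential. It disappears at the fold $(h_*,x_*)$, near which

$$
F\approx A(h-h_*)^2+B(x-x_*),\qquad A=\tfrac12wx_*f''(h_*),\quad B=wf(h_*).
$$

**Recovery.** On the resting branch, the slow equations are

$$
\dot x=V(x):=1-x-Uxf(H(x)),\qquad \dot Q=2(x-Q)-U(2-U)Qf(H(x)). \tag{2}
$$

The function $V$ is decreasing. Our one dynamical assumption is that recovery reaches the fold:

$$
v:=V(x_*)>0. \tag{3}
$$

**Reset.** For $x>x_c$, let $\Psi(x)$ be the solution in $(0,x_c)$ of

$$
\Psi-x_c\ln\Psi=x-x_c\ln x. \tag{4}
$$

We will show that a burst sends $x$ to $\Psi(x)$ and multiplies $Q$ by $(\Psi(x)/x)^{2-U}$. Equation (4) is the final-size relation of Kermack and McKendrick [13], with resources in place of susceptibles. Put

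$$
x_b=\Psi(x_*),\quad \psi=-\Psi'(x_*)=\frac{1-x_c/x_*}{x_c/x_b-1},\quad T=\int_{x_b}^{x_*}\frac{dx}{V(x)},\quad \kappa=\frac{\psi v}{V(x_b)}. \tag{5}
$$

By Eq. (4), $x_c$ is the logarithmic mean of $x_b$ and $x_*$, so it exceeds their harmonic mean. Hence $0<\psi<1$ and $0<\kappa<1$.

The *skeleton* starts from $(x(0),Q(0))$, follows Eq. (2), and is reset whenever it reaches $x_*$. Let $Q_n$ be its value of $Q$ at the $n$th arrival. The ratio $G=Q/x^{2-U}$ is unchanged by resets, and between them it obeys

$$
\dot G=2x^{U-1}-\Big(U+\frac{2-U}{x}\Big)G .
$$

Thus $Q_n$ converges geometrically to the value $Q_*$ given by the unique periodic solution of this linear equation.

### Intervals and burst sizes follow the Tracy–Widom law

Fix a detection level $h_{\rm on}>h_*$. A burst begins when $h$ reaches $h_{\rm on}$ and ends when $h$ next returns to $h_*$. Let $t_n$ be the beginning of the $n$th burst, $T_n=t_{n+1}-t_n$ the interval that follows, and $S_n$ the number of spikes per neuron in the burst. Define

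$$
D=\Big(\frac{\varepsilon^2}{ABv}\Big)^{1/3},\qquad \beta_n=\frac{4v}{AwQ_n}\,N\varepsilon^2,\qquad \ell=\max\Big\{\varepsilon,\frac1{N\varepsilon}\Big\}^{1/3}. \tag{6}
$$

We write $\mathrm{TW}_\beta$ for the Tracy–Widom law with Dyson index $\beta>0$, normalized as in [12]. The indices $1$ and $2$ correspond to the largest eigenvalues of real symmetric and complex Hermitian Gaussian matrices.

**Theorem.** *Let $f$ be as above and assume Eq. (3). Fix $\delta\in(0,1]$ and a compact set $K\subset(0,x_*)$. Let $N\ge\varepsilon^{-1-\delta}$, $x(0)\in K$ and $h(0)=H(x(0))$. The network (1) can be coupled with independent variables $\chi_n\sim\mathrm{TW}_{\beta_n}$ so that, for each fixed $n$, as $\varepsilon\to0$,*

$$
\begin{aligned}
x(t_n)&=x_*-vD\chi_n+O_P(\ell^{2+1/11}),\\
T_n&=T-D(\chi_{n+1}+\kappa\chi_n)+O_P(\ell^{2+1/11}),\\
S_n&=\frac1U\ln\frac{x_*}{x_b}-\frac vU\Big(\frac1{x_*}+\frac\psi{x_b}\Big)D\chi_n+O_P(\ell^{2+1/11}).
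\end{aligned}\tag{7}
$$

Here $O_P(a)$ denotes a quantity whose ratio to $a$ is bounded in probability, uniformly in $N$ and in the initial state. The exponent $1/11$ is not optimized. A burst lasts only $O_P(\varepsilon\ln(1/\varepsilon))$, so intervals may equally be measured from the end of one burst to the beginning of the next.

### From fluctuation-induced to fatigue-induced bursts

Call a burst *premature* if $x(t_n)<x_*$. Such a burst starts while a stable resting potential still exists. In the following we start the synapses in their periodic regime, $Q_1=Q_*$, so that all $\beta_n$ have a common value $\beta$.

**Corollary.** *Under the hypotheses of the Theorem, with $Q_1=Q_*$, the following limits hold for finite-dimensional distributions.*

*(a) If $\beta\to\beta_0\in(0,\infty)$, then*

$$
(T-T_n)/D\ \Rightarrow\ \chi_{n+1}+\kappa\chi_n
$$

*with independent $\chi_n\sim\mathrm{TW}_{\beta_0}$. The probability that a given burst is premature tends to $\mathbb P(\chi_1>0)$.*

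*(b) If $\beta\to0$, put $m_\beta=\big(\frac3{2\beta}\ln\frac1{\pi\beta}\big)^{2/3}$. Then*

$$
\beta\sqrt{m_\beta}\,\big[(T-T_n)/D-(1+\kappa)m_\beta\big]\ \Rightarrow\ g_{n+1}+\kappa g_n
$$

*with independent standard Gumbel variables $g_n$. The probability that a given burst is premature tends to one.*

The crossover therefore takes place at $N$ of order $(\tau_D/\tau)^2$. From the tabulated Tracy–Widom laws, about 17% of bursts are premature at $\beta=1$ and about 3% at $\beta=2$. For large $\beta$, the law of $-\chi_n$ concentrates at the Airy constant $2.338\ldots$ (see [14]), which is the delay of a noise-free fold.

### Serial correlations do not depend on network size

In both cases of the Corollary, the limiting intervals have serial correlation coefficients

$$
\rho_1=\frac{\kappa}{1+\kappa^2}\in\big(0,\tfrac12\big),\qquad \rho_j=0\quad(j\ge2). \tag{8}
$$

The sign is opposite to the one usually produced by spike-triggered adaptation [15]. A late burst starts with more resources, grows larger, and leaves fewer resources behind. The next pause is therefore long as well.

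By Eq. (7), the limiting correlation of a burst's size with the preceding interval is $1/\sqrt{1+\kappa^2}$. Its correlation with the following interval is $\kappa/\sqrt{1+\kappa^2}$.

## Discussion

We have shown that, for slow depression and $v>0$, premature and delayed population spikes belong to one family of laws. Two numbers describe the stationary fluctuations up to location and scale. The index $\beta$ contains the network size, and the coefficient $\kappa$ contains the memory left by a burst.

### Predictions

The squares of the two size–interval correlations add up to one, and their product is $\rho_1$. These relations have no free parameter. None of the three correlations reveals whether bursts are premature, because none depends on $\beta$.

That information lies in the shape of the distributions. The limiting interval skewness is $-(1+\kappa^3)(1+\kappa^2)^{-3/2}$ times the skewness of the innovations, which is about $1.14$ for the Gumbel law, $0.29$ for $\beta=1$ and $0.22$ for $\beta=2$. In these cases the intervals are skewed to the left, unlike the exponential and inverse Gaussian laws often used as references.

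The variable $Q$ has no role in the macroscopic model, but it enters $\beta$ at leading order. Replacing it by $x^2$, as first-order mean-field theory does [3], inflates $\beta$ by the factor $Q_*/x_*^2$.

### Limitations and theoretical challenges

The Theorem excludes the excitable case $v<0$, in which recovery stalls before the fold, and the borderline case $v=0$. The population-spike example of [1] is excitable. Raising its input from $1.4$ to $1.5$ mV gives $x_*\approx0.73$ and $v>0$. With $x_*^2\le Q_*\le x_*$, Eq. (6) then places $\beta=1$ between roughly 400 and 600 neurons. This is only indicative, since $\varepsilon=1/16$ in that example and we have not tested the approximation by simulation.

We prove convergence in distribution, so the correlations and skewnesses above are those of the limit. For very large $\beta$, Eq. (7) remains true, but the fluctuations fall below the error bound. Finally, the ring model of replay is not covered. Its reset is a map on spatial resource profiles, and finding the analogue of Eq. (4) is the main obstacle we see.

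## Methods

We follow one cycle through recovery, ignition and burst, and then iterate. Constants $c,C>0$ may depend on the fixed parameters, $K$, $\delta$ and $n$. We use

$$
\lambda=\ln(1/\varepsilon),\qquad L=\ell^{-1/5},\qquad \theta=\ell^{1/11}.
$$

Note that $\varepsilon\le\ell^3$, $1/N\le\varepsilon\ell^3$ and $\ell\le\varepsilon^{\delta/3}$. In particular, $\lambda$ grows more slowly than any power of $1/\ell$. The potential never falls below $\mu$.

### Control of the spiking noise

Let $\Gamma(t)=\int_0^tf(h)\,dt'$, and for $j=0,1,2$ define the martingales

$$
M_j(t)=\frac1N\sum_i\int_0^t x_i(t'^-)^j\,\big(dn_i-f(h)\,dt'\big).
$$

Equation (1) gives exactly

$$
\begin{aligned}
\varepsilon\,dh&=F\,dt+w\,dM_1,\qquad d\langle M_1\rangle=N^{-1}Qf(h)\,dt,\\
dx&=[1-x-Uxf(h)]\,dt-U\,dM_1,\\
dQ&=[2(x-Q)-U(2-U)Qf(h)]\,dt-U(2-U)\,dM_2 .
\end{aligned}\tag{9}
$$

Since the same spikes drive $h$ and $x$, one combination is free of noise:

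$$
\frac d{dt}\Big(x+\frac{U\varepsilon}{w}h\Big)=1-x-\frac Uw(h-\mu). \tag{10}
$$

We use Bernstein's inequality [16]. For a martingale $M$ started at zero with jumps at most $b$, the probability that $|M_t|\ge a$ and $\langle M\rangle_t\le\nu$ for some $t$ is at most $2\exp[-a^2/(2\nu+2ab)]$.

Each $M_j$ has jumps at most $1/N$, and $d\langle M_j\rangle\le d\Gamma/N$. Apply the inequality between the times at which $\Gamma$ equals $i\varepsilon$ and $i'\varepsilon$, with $\nu=(i'-i)\varepsilon/N$ and $a=\lambda\sqrt\nu/4$. Since $N\varepsilon\ge\lambda^2$, each exceptional probability is at most $2e^{-\lambda^2/64}$. A union bound over $O(\varepsilon^{-4})$ pairs gives an event $\mathcal G$, with probability tending to one, on which

$$
|M_j(t'')-M_j(t')|\le\lambda\sqrt{[\varepsilon+\Gamma(t'')-\Gamma(t')]/N}
$$

for all $t'<t''$ with $\Gamma(t'')\le1/\varepsilon$. On $\mathcal G$, and as long as $\Gamma$ is bounded, we therefore have

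$$
M_j=O(\lambda\ell^3),\qquad
\Big|h(t'')-h(t')-\frac1\varepsilon\int_{t'}^{t''}\!F\,dt\Big|\le w\lambda\ell^{3/2}\sqrt{1+\frac{\Gamma(t'')-\Gamma(t')}\varepsilon}. \tag{11}
$$

The same bounds hold for left limits.

### Recovery along the resting branch

Say that the network is *at rest* if $x$ lies in a fixed compact subset of $(0,x_*)$ and $|h-H(x)|\le\ell^{4/3}$. Suppose this holds at time $0$. Let $(\bar x,\bar Q)$ solve Eq. (2) from $(x(0),Q(0))$, and let $t_*$ be the time at which $\bar x=x_*$. Put

$$
t_e=t_*-L\ell^2/(ABv).
$$

**Lemma 1.** *On $\mathcal G$, no burst begins before $t_e$, and at time $t_e$*

$$
x=x_*+v(t_e-t_*)+O(\lambda\ell^2L^{-1/2}),\quad Q=\bar Q(t_*)+O(\ell),\quad A(h-h_*)=-(1+o(1))\,\ell\sqrt L .
$$

*Proof.* Put $\xi=x-\bar x$, $\eta=h-H(\bar x)$ and $k=1-w\bar xf'(H(\bar x))$. The function $k$ is decreasing, and it is comparable to $\sqrt{t_*-t}$. Hence $k\ge c\ell\sqrt L$ on $[0,t_e]$.

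Stop at $t_e$, or earlier if $|\xi|>\ell^2$ or $|\eta|>c_1k$, where $c_1$ is a small constant. Before stopping,

$$
F=-k\eta+O(\eta^2+|\xi|),\qquad \varepsilon\frac d{dt}H(\bar x)=O(\varepsilon/k)=O(\ell^2). \tag{12}
$$

We first bound $\eta$. Suppose that $\eta(t)=2b$, where $b\ge\ell^{4/3}$ and $b\ge C\ell^2/k(t)$. Let $t-\varepsilon u$ be the supremum of the earlier times at which $\eta\le b$. Since that time, the drift of $\eta$ has been at most $-k(t)b/(4\varepsilon)$. Equation (11) gives

$$
b\,[1+k(t)u/4]\le C\lambda\ell^{3/2}\sqrt{1+u},
$$

so $b\le C\lambda\ell^{3/2}k(t)^{-1/2}$. Negative values of $\eta$ are treated in the same way. As $k\ge\ell$, we obtain

$$
|\eta|\le C\big(\ell^{4/3}+\lambda\ell^{3/2}k^{-1/2}\big)=o(k). \tag{13}
$$

To bound $\xi$, we use that $\eta$ averages out. Equation (10) gives

$$
\xi(t)=-\int_0^t(\xi+U\eta/w)\,dt'+O(\varepsilon),
$$

and Eq. (12) gives $\eta=-F/k+O((\eta^2+|\xi|)/k)$. By Eqs. (9) and (11), $\int_0^tF\,dt'=O(\lambda\ell^3)$. Because $1/k$ is monotone, integration by parts yields

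$$
\int_0^t F/k\,dt'=O\big(\lambda\ell^3/k(t)\big)=O(\lambda\ell^2L^{-1/2}).
$$

Equation (13) gives $\int\eta^2/k\,dt=O(\ell^{8/3}+\lambda^3\ell^3)$, which is smaller. Since $\int dt/k$ is bounded, Grönwall's inequality yields $|\xi|\le C\lambda\ell^2L^{-1/2}=o(\ell^2)$.

Both bounds hold at the stopping time itself, so there is no early stop. The equation for $Q$ now gives $Q-\bar Q=O(\ell)$. The claims follow from $\bar x(t)=x_*+v(t-t_*)+O((t_*-t)^{3/2})$ and $h_*-H(x)\sim\sqrt{B(x_*-x)/A}$. ∎

### The noisy fold and the Tracy–Widom law

We use Theorem 1.2 of [12]. If $\chi\sim\mathrm{TW}_\beta$, then $\mathbb P(\chi<a)$ is the probability that the diffusion

$$
dp=(s-p^2)\,ds+2\beta^{-1/2}dW,
$$

started from $+\infty$ at time $a$, never reaches $-\infty$.

For $\alpha,\sigma>0$ and a two-sided Brownian motion $W$, consider

$$
dq=(q^2+\alpha u)\,du+\sigma\,dW . \tag{14}
$$

For each path of $W$, the function $q-\sigma W$ solves a Riccati equation with continuous coefficients. Solutions can therefore start from $-\infty$ or end at $+\infty$ at any prescribed time, and they do not cross. Let $\zeta_{u_0}$ be the time at which the solution started from $-\infty$ at $u_0$ reaches $+\infty$. It decreases to a limit $\zeta$ as $u_0\to-\infty$.

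**Lemma 2.** *The variable $-\alpha^{1/3}\zeta$ has law $\mathrm{TW}_\beta$ with $\beta=4\alpha/\sigma^2$.*

*Proof.* Multiplying time by $\alpha^{1/3}$ and $q$ by $\alpha^{-1/3}$ reduces the claim to $\alpha=1$ and $\sigma=2\beta^{-1/2}$. Let $E_b$ be the event that the solution ending at $+\infty$ at time $b$ extends backward to all earlier times.

On $E_b$, this solution is an upper barrier for all solutions started from $-\infty$, so $\zeta\ge b$. If $\zeta>b$, those solutions are lower barriers for it, so $E_b$ occurs. Reversing time turns Eq. (14) into the diffusion of [12]. Hence

$$
\mathbb P(\zeta>b)\le\mathbb P(E_b)=\mathbb P(\chi<-b)\le\mathbb P(\zeta\ge b)
$$

for every $b$, which identifies the law. ∎

### Passage of the network through the fold

Choose a deterministic number $\hat Q=\bar Q(t_*)+O(\ell)$, and let $\hat\beta$ be given by Eq. (6) with $\hat Q$ in place of $Q_n$. Introduce

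$$
p=\frac{A(h-h_*)}\ell,\quad s=\frac{\ell(t-t_*)}\varepsilon,\quad \alpha=\frac{ABv\,\varepsilon}{\ell^3},\quad \sigma^2=\frac{A^2w^2\hat Qf(h_*)}{N\varepsilon\ell^3}.
$$

Then $c\varepsilon\le\alpha\le C$, $\sigma\le C$ and $4\alpha/\sigma^2=\hat\beta$. The time $t_e$ corresponds to $s_e=-L/\alpha$. Let $t_a$, corresponding to $s_a$, be the first time from $t_e$ on at which $|p|\ge L$, or $\alpha s\ge L$, or $|Q-\hat Q|\ge L\ell$.

**Lemma 3.** *With probability tending to one, $p\ge L$ at time $t_a$. There is a variable $\chi\sim\mathrm{TW}_{\hat\beta}$, depending only on the network up to $t_a$ and on auxiliary randomness, such that*

$$
t_a=t_*-D\chi+O_P(\ell^2\theta),\qquad x(t_a)=x_*-vD\chi+O_P(\ell^2\theta).
$$

*Proof.* **Step 1: normal form.** The window $[t_e,t_a]$ has length $O(L\ell^2)$. On $\mathcal G$, the drift of $x$ in this window is $v+O(L\ell)$. Lemma 1 therefore gives

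$$
x=x_*+v(t-t_*)+O(\lambda\ell^2L^{-1/2}),\qquad Q=\hat Q+O(\ell). \tag{15}
$$

In particular, $Q$ does not cause the exit. Expanding $F$ produces a remainder $O(L^3\ell)$ in the new units, and we obtain

$$
dp=\big[p^2+\alpha s+O(\lambda L^{-1/2})\big]ds+\sigma\,dZ . \tag{16}
$$

The martingale $Z$ starts at zero, has jumps at most $C\ell^2$, and satisfies $d\langle Z\rangle=(1+O(L\ell))\,ds$. These bounds on $Z$ hold surely, by the definition of $t_a$. After $s_a$ we continue $Z$ with an independent Brownian motion.

**Step 2: Brownian coupling.** Sample $Z$ at steps of length $\ell^4$ over $[s_e,L/\alpha]$. The increments have conditional variance $\ell^4(1+O(L\ell))$. By Bernstein's inequality, their conditional moments of order $2m$ are at most $C_m\ell^{4m}$.

The Skorokhod embedding for martingales [17, Theorem A.1] represents the sampled values as a Brownian motion $W$ observed at increasing random times. The conditional mean of each time increment equals the conditional variance of the corresponding martingale increment. Its conditional $m$th moment is at most a constant times the conditional $2m$th moment of that increment. We start the Brownian clock at $s_e$ with $W(s_e)=0$. We join the embedding to the network through the sampled values, and extend $W$ independently to earlier times.

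Group the steps into blocks of $\lceil\ell^{-2}\rceil$. By Burkholder's inequality, the Brownian duration of a block, divided by its length, differs from $1+O(L\ell)$ by $O(\ell)$ in every $L^m$ norm. The oscillations of $Z$ and $W$ over intervals of length $O(\ell^2)$ are also $O(\ell)$ in every $L^m$ norm. The number of blocks is at most a fixed power of $1/\ell$. Let $u(s)$ interpolate the Brownian clock linearly between block ends. Markov's inequality with large $m$ shows that, with probability tending to one,

$$
|u'(s)-1|\le\ell^{1/2},\qquad |Z(s)-W(u(s))|\le\ell^{1/2}
$$

throughout the window.

Define $q(u(s))=p(s)-\sigma[Z(s)-W(u(s))]$. Then $|q-p|\le C\ell^{1/2}$ and $\alpha|u-s|\le2L\ell^{1/2}$. Up to $u_a=u(s_a)$, Eq. (16) becomes

$$
dq=[q^2+\alpha u+e(u)]\,du+\sigma\,dW,\qquad |e|\le C(\lambda L^{-1/2}+L^2\ell^{1/2})\le\theta/2. \tag{17}
$$

**Step 3: comparison.** Let $q^\pm$ solve Eq. (14) with $\pm\theta$ added to the drift. Start them from $-\infty$ at a time $u_0=s_e-J$, with $J$ a positive integer, and call their explosion times $\zeta_{u_0}^\pm$.

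Put $I_j=[s_e+j,s_e+j+1]$. Let $m_j=\sqrt{L+\alpha|j|}$ for $j\le0$, and $m_j=\sqrt L$ for $0<j\le3L/\alpha$. Except with probability $C\alpha^{-1}Le^{-cL}\to0$, the oscillation of $\sigma W$ on each $I_j$ is at most $m_j/10$. We argue pathwise on this event.

On $I_j$ with $j\le0$, subtract the noise accumulated in $I_j$ from any one of $q,q^+,q^-$. The result $\tilde q$ obeys

$$
\tilde q'=(\tilde q+\omega)^2-m_j^2+O(1),\qquad |\omega|\le m_j/10 .
$$

Thus $\tilde q'\le-m_j^2/10$ when $|\tilde q|\le0.8m_j$, and $\tilde q'\ge\tilde q^2/10$ when $\tilde q\le-1.2m_j$. From any start in $[-\infty,0]$, $\tilde q$ enters $[-1.2m_j,-0.8m_j]$ within a time $C/m_j$ and stays there. By induction on $j$ for $q^\pm$, and by Lemma 1 for $q$, all three functions lie in $[-2\sqrt L,-\sqrt L/2]$ throughout $I_0$.

The difference $\Delta=q^+-q$ satisfies $\Delta'\ge(q^++q)\Delta+\theta/2$. Therefore

$$
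\Delta(s_e+1)\ge-C\sqrt L\,e^{-\sqrt L}+c\,\theta/\sqrt L>0,
$$

and $\Delta$ stays positive afterwards. The same holds for $q-q^-$. So $q^-\le q\le q^+$ after $I_0$, for as long as the functions are defined.

The window cannot be left through $p\le-L$, because the drift exceeds $L^2/5$ when $q\le-L/2$, while the noise contributes only $O(\sqrt L)$ per unit time. It cannot be left through $\alpha s=L$ either. The drift would then have exceeded $L/3$ for a time at least $cL$, which would carry $q$ above $2L$. Hence $p\ge L$ at the exit.

A solution $q^+$ that has reached $L-1$ explodes within a further time $4/L$, since its noise-free part then satisfies $\tilde q'\ge\tilde q^2/2$. It follows that $\zeta_{u_0}^+-4/L\le u_a\le\zeta_{u_0}^-$. Letting $J\to\infty$ gives

$$
\zeta^+-4/L\le u_a\le\zeta^-,\qquad \zeta^+\le\zeta\le\zeta^- .
$$

**Step 4: closing the gap.** Adding $\pm\theta$ to the drift amounts to a shift of time, so $\alpha\zeta^\pm$ has the law of $\alpha\zeta\mp\theta$. The nonnegative variable $\alpha(\zeta^--\zeta^+)$ therefore has mean $2\theta$, whatever the value of $\hat\beta$. Markov's inequality gives $\alpha s_a=\alpha\zeta+O_P(\theta)$.

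Finally, $t_a-t_*=\ell^2\alpha s_a/(ABv)$ and $\ell^2\alpha^{2/3}/(ABv)=D$. Take $\chi=-\alpha^{1/3}\zeta$ and apply Lemma 2 and Eq. (15). ∎

### The burst and the reset of the resources

**Lemma 4.** *On $\mathcal G$, suppose that $p\ge L$ at $t_a$. Then a burst begins within a time $O(\ell^2/L)$, during which $x$ and $Q$ change by $O(\ell^2/L)$. Let $x_{\rm on},Q_{\rm on}$ be their values at the beginning of the burst. Within a further time $O(\varepsilon\lambda)$, the burst ends and the network comes to rest, with no other burst in between. Up to errors $O(\lambda^2\ell^3)$, the resting state and the burst size $S$ satisfy*

$$
x=\Psi(x_{\rm on}),\qquad Q=Q_{\rm on}\Big(\frac{\Psi(x_{\rm on})}{x_{\rm on}}\Big)^{2-U},\qquad S=\frac1U\ln\frac{x_{\rm on}}{\Psi(x_{\rm on})}.
$$

*Proof.* We repeatedly use the following consequence of Eq. (11). Let $h=h_\circ+d$ at some time, with $h_\circ\in[\mu,h_*]$ and $d>0$. Suppose that $F\ge\gamma d$ while $h-h_\circ\in[d/2,2d]$, where $0<\gamma\le1$ and

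$$
\lambda\ell^{3/2}\sqrt{(1+d)/\gamma}=o(d). \tag{18}
$$

Then $h-h_\circ$ doubles within a time $2\varepsilon/\gamma$. If instead $F\le-\gamma d$, it halves within that time. In either case, $h$ moves against the drift by at most $o(d)$.

**Ignition.** At $t_a$ we have $|x-x_*|\le CL\ell^2$ and $h-h_*\ge L\ell/A$. Until $h$ reaches $h_{\rm on}$, we can take $h_\circ=h_*$ and $\gamma=cd$, and Eq. (18) holds. The doubling times sum to $O(\varepsilon/(L\ell))=O(\ell^2/L)$. By Eqs. (9) and (11), $x$ and $Q$ change by at most the same order.

**Burst equations.** Let $z$ be $U$ times the increase of $\Gamma$ since the burst began, and put $y=U\varepsilon(h-\mu)/w\ge0$. The concave function

$$
Y(z)=x_{\rm on}(1-e^{-z})-x_cz
$$

has simple zeros at $0$ and at $z_\infty=\ln(x_{\rm on}/\Psi(x_{\rm on}))$. Consider an elapsed time of at most $\varepsilon\lambda^2$, and stop if $z$ reaches $z_\infty+1$. Since $f(h)=r(h-\mu)+O(1)$, Eqs. (9)–(11) give

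$$
x=x_{\rm on}e^{-z},\qquad Q=Q_{\rm on}e^{-(2-U)z},\qquad y=Y(z),\qquad \varepsilon\dot z=Y(z)/x_c, \tag{19}
$$

each with error $O(\lambda^2\ell^3)$. As $y\ge0$, the level $z_\infty+1$ is not reached, and $h=O(1/\varepsilon)$.

**Growth.** Fix $z_1>0$ with $x_*e^{-z_1}>X((h_*+h_{\rm on})/2)$. While $z\le z_1$, we have $F\ge c(h-h_*)$ for all $h\ge(h_*+h_{\rm on})/2$. So $h-h_*$ doubles in times $O(\varepsilon)$. Because $h=O(1/\varepsilon)$, this stage lasts $O(\varepsilon\lambda)$.

Next fix $z_2$ with $x_b<x_*e^{-z_2}<x_c$. On $[z_1,z_2]$ we have $Y\ge c$. By Eq. (19), $z$ crosses this interval in a time $O(\varepsilon)$, and meanwhile $h\ge c/\varepsilon$.

**Decay.** From now on $x\le x_c-c$, so $\partial_hF\le-1+x/x_c\le-c$. At the start of each halving step, take $h_\circ=H(x)$. If $d\ge\ell^{4/3}$, then within a time $O(\varepsilon)$ the variable $x$ changes by $o(d)$ and increases by at most $O(\varepsilon)$. Hence $F\le-\gamma d$ with a constant $\gamma$, and Eq. (18) holds.

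Each step multiplies $h-H(x)$ by $1/2+o(1)$. This quantity has no downward jumps, so after $O(\lambda)$ steps it equals $\ell^{4/3}$ and the network is at rest. On the way, $h$ passes $h_*$, and afterwards it can rise only by $o(1)$. The total time is $O(\varepsilon\lambda)$, within the horizon used in Eq. (19).

At the end of the burst, and again at rest, $y=O(\varepsilon)$ and $z\ge z_2$. Thus $z=z_\infty+O(\lambda^2\ell^3)$, and Eq. (19) gives $x$ and $Q$. The burst size is $z/U$ plus an increment of $M_0$, which Eq. (11) controls. ∎

### Proof of the Theorem and the Corollary

Apply Lemmas 1, 3 and 4 from time $0$, and again each time the network comes to rest after a burst. With probability tending to one, $x(t_n)=x_*+O(L\ell^2)$. The reset and the flow (2) depend Lipschitz-continuously on the relevant initial data. By induction, $\bar Q(t_*)=Q_n+O(\ell)$ in the $n$th cycle, so we may take $\hat Q=Q_n$.

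We carry out the construction of Lemma 3 conditionally on the preceding cycles. By the strong Markov property, the resulting $\chi_n$ has conditional law $\mathrm{TW}_{\beta_n}$. This law is deterministic, so the $\chi_n$ are independent. If a cycle fails to behave as in the lemmas, which has probability tending to zero, we draw the remaining $\chi_n$ independently.

Lemmas 3 and 4 give the first line of Eq. (7), together with

$$
T_n=\int_{\Psi(x(t_n))}^{x_*}\frac{dx}{V(x)}-D\chi_{n+1}+O_P(\ell^2\theta).
$$

The derivative of the integral with respect to $x(t_n)$, taken at $x_*$, is $\psi/V(x_b)$. The Taylor remainder is $O(L^2\ell^4)$. This proves the second line of Eq. (7). Expanding the formula for $S$ in Lemma 4 proves the third. ∎

In case (a) of the Corollary, $\ell^2$ is comparable to $D$. The claims follow from Eq. (7), because the Tracy–Widom laws have no atoms and depend continuously on $\beta$.

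For case (b) we use the theorem of Allez and Dumaz [18]: if $\chi\sim\mathrm{TW}_\beta$, then $\beta\sqrt{m_\beta}\,(\chi-m_\beta)$ converges to the standard Gumbel law as $\beta\to0$. The corresponding time scale $D/(\beta\sqrt{m_\beta})$ is comparable to $\ell^2(\ln(1/\beta))^{-1/3}\ge c\ell^2\lambda^{-1/3}$. This dominates the error in Eq. (7), which gives the limit law. Since $\beta m_\beta^{3/2}\to\infty$, the first line of Eq. (7) also shows that $\mathbb P(x(t_n)<x_*)\to1$. ∎
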